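# Limits of Inverter Probing for Learning Loads: Reflection Ambiguities in Radial and Uniform-R/X Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverter probing can reveal non-metered loads, and a max-flow test of Bhela, Kekatos, and Veeramachaneni certifies that the relevant Jacobian has full generic rank. That certificate is local. This work finds how far it can be pushed toward unique recovery, by describing the load vectors that no probe can tell apart. We consider single-phase grids without shunts, noiseless data, at least one probing bus, and constant-power loads in an explicit solvability region. The grid is either radial with arbitrary R/X ratios, or arbitrarily meshed with one R/X ratio, and line lengths are generic. For every load vector, the response to all probes determines the current magnitude on every line, and voltage angles add no information to it. The loads need not be determined: almost every sufficiently light load vector shares its response with exactly $2^H-1$ others, where $H$ is read off the grid. Setups passing the max-flow test have $H=0$, so almost all their loads are recoverable with enough slots. This cannot be improved to all loads. On a radial feeder, three non-metered leaves at one probing bus create indistinguishable loads for any impedances. Deciding whether a given load vector is recoverable is NP-complete on a family of setups that pass the test.

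## I. Introduction

Operators rarely meter every bus of a distribution grid. The probing-to-learn (P2L) scheme of [1] compensates by varying inverter injections over $T$ slots while the unknown loads stay fixed. If the non-metered buses can be suitably matched to metered neighbors, the Jacobian of the coupled power flow equations has full generic rank. The companion paper [2] designs the probes, and [3] treats two slots on radial feeders.

A rank condition can show at most that the true loads form an isolated solution. The operator also needs to know whether some distant load vector explains the same readings, and whether further probing would exclude it. The answer bounds what any probing design or solver can achieve.

Studies of data requirements such as [4], [5] concern topologies and admittances. Sontag [6] bounds the number of experiments needed to separate the distinguishable parameters of any analytic model, but does not say which parameters are distinguishable. Two known symmetries are closest to the ones used here. Magnitude measurements can leave the sign of the angle across a line undetermined [7], and lossless grids without active injections have conjugate pairs of solutions [8]. We are not aware of an earlier classification of the loads that stay indistinguishable under all probes.

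This work makes three contributions, under the assumptions of Sections II and III. Section III shows that the response to probing determines all line current magnitudes, for every load vector. Section IV shows that for almost all loads, the remaining ambiguity is exactly a group of $2^H$ reflections. Section V derives the consequences for the setups certified in [1]. Sections III and IV do not require non-metered buses to be adjacent to meters.

Several tools are borrowed. The fixed-point argument follows [9]. Treating voltages and their conjugates as independent goes back to [10], and the short-circuit branches of the power flow at zero load are familiar from holomorphic embedding [11]. Derivations and residues of logarithmic forms are standard in differential algebra [12].

As for *notation*, a bar conjugates a number or the coefficients of a series. A prime refers to a second load vector, never to a derivative. "Almost every" refers to Lebesgue measure.

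## II. Grid Probing and Twin Loads

Consider a connected single-phase grid on buses $0,\ldots,N$ without shunts. The substation has voltage $v_0=1$ and a single line. Line $e$ has a known impedance $z_e$ with $\operatorname{Re}z_e>0$. We call $|z_e|$ its *length* and $\arg z_e$ its *angle*. The angle encodes the R/X ratio.

The metered set $\mathcal M$ consists of the substation and at least one probing bus. The other $O$ buses form the set $\mathcal O$. The *load vector* $\mathbf s$ lists the complex powers consumed on $\mathcal O$, and the *probe* $\boldsymbol\xi$ lists those consumed at the probing buses. Both are extended by zero.

Let $\mathbf Z$ be the inverse of the admittance matrix with bus $0$ removed, and set $Z_{n0}=Z_{0n}=0$. The power flow equations are

$$v_n=1-\sum_k Z_{nk}\,\frac{\bar s_k+\bar\xi_k}{\bar v_k}.\tag{1}$$

Put $\rho:=\max_{n,k,l}|Z_{nk}-Z_{nl}|$. A load vector or probe is *admissible* if its $\ell_1$-norm is below $1/(8\rho)$. All probes are taken to be admissible. The next lemma, proved in the appendix like the other results, fixes the operating point.

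**Lemma 1.** *Suppose $|K_{nk}|\le\rho$, $\kappa:=\rho\|\mathbf s\|_1<1/4$, and $|\alpha_n|,|\beta_n|>1/2+2\kappa$ for all $n,k$. Then the system*

$$v_n=\alpha_n-\sum_kK_{nk}\frac{\bar s_k}{w_k},\qquad w_n=\beta_n-\sum_k\bar K_{nk}\frac{s_k}{v_k}\tag{2}$$

*has exactly one solution with all moduli at least $1/2$. It lies entrywise within $2\kappa$ of $(\boldsymbol\alpha,\boldsymbol\beta)$, and is holomorphic in $(\boldsymbol\alpha,\boldsymbol\beta,\mathbf s,\bar{\mathbf s})$ viewed as independent variables. If $\boldsymbol\beta=\bar{\boldsymbol\alpha}$, then $\mathbf w=\bar{\mathbf v}$.*

Thus (1) has a unique solution with all $|v_n|\ge1/2$, and it is real-analytic in $(\mathbf s,\boldsymbol\xi)$. As in [1], *non-phasor data* are the powers and voltage magnitudes on $\mathcal M$. *Phasor data* also include the voltage angles there.

**Definition 1 (Twins).** Two admissible load vectors are *twins* if they give the same non-phasor data under every probe. Each vector counts as its own twin, and is *recoverable* if it has no other twin.

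**Remark 1.** No probing scheme, adaptive or not, separates twins, while finitely many slots separate all other pairs. Indeed, let a response be real-analytic in an $r$-dimensional parameter and in an input from a connected manifold. Then almost every $(2r+1)$-tuple of inputs separates all parameter pairs that some input separates [6, Th. 1]. Here this gives $T=4O+1$.

**Remark 2.** Multiplying all impedances and powers by one unit complex number leaves (1) unchanged. Lines sharing an angle may therefore be treated as resistors.

## III. What Probing Determines

A *block* is a bridge or a maximal 2-connected subgraph. In a radial feeder, the blocks are the lines. The *top* of a block is its bus nearest to the substation, and its other buses are its *lower* buses. Let $\mathcal D_n$ consist of $n$ and the buses that $n$ separates from the substation. The part of the grid *below* a block is the union of the sets $\mathcal D_n$ over its lower buses.

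A block is a *trunk block* if a metered bus lies below it, and a *lateral block* otherwise. The trunk blocks form the *trunk*. The *lateral* of a trunk bus $o\neq0$ consists of the lateral blocks with top $o$ and everything below them. Its buses other than $o$ form the possibly empty set $\mathcal L_o\subseteq\mathcal O$. Define the aggregate loads

$$\sigma_o:=s_o+\sum_{k\in\mathcal L_o}s_k,\qquad \sigma_n:=\sum_{k\in\mathcal D_n}s_k\quad(n\in\mathcal L_o).$$

The numbers $\{\sigma_n\}_{n\in\mathcal O}$ are linear coordinates for $\mathbf s$.

Feed the lateral of $o$ at squared voltage magnitude $u$, and let $\hat v_n=v_n/v_o$. With $K_{nk}=Z_{nk}-Z_{no}$, its equations are

$$\hat v_n=1-\frac1u\sum_{k\in\mathcal L_o}K_{nk}\frac{\bar s_k}{\hat w_k},\qquad \hat w_n=1-\frac1u\sum_{k\in\mathcal L_o}\bar K_{nk}\frac{s_k}{\hat v_k}.\tag{3}$$

By Lemma 1, the solution is a power series in $1/u$ converging for $|u|\ge1$. So is the squared current magnitude $\ell_e(u)$ on each lateral line, and $\ell_e(\infty)=0$. The non-metered power drawn at $o$ is

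$$F_o(u):=s_o+\sum_{k\in\mathcal L_o}\frac{s_k}{\hat v_k}=\sigma_o+\sum_e z_e\ell_e(u).\tag{4}$$

Two more notions are needed. For a probing bus $m$, let $\mathcal C_m$ collect the buses other than $0$ in the chain of blocks from $0$ to $m$. If the lateral of $o$ is a tree, a *fault* is a possibly empty set $\mathcal A\subseteq\mathcal L_o$ in which no bus descends from another. Its admittance $Y_{\mathcal A}$ is the one seen from $o$ into the unloaded lateral with $\mathcal A$ grounded. We use two assumptions.

- *a1)* For each probing bus $m$, the numbers $\{Z_{nm}\}_{n\in\mathcal C_m}$ are distinct and have positive real parts.
- *a2)* Each lateral either (i) is a tree whose faults have distinct admittances, or (ii) has lines of one angle whose lengths are algebraically independent over $\mathbb Q$.

**Lemma 2.** *Every radial feeder satisfies a1). Both assumptions hold for almost all line lengths if the grid is radial with arbitrary prescribed angles, or has any topology and one common angle.*

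**Theorem 1.** *Under a1), the following are equivalent for admissible $\mathbf s$ and $\mathbf s'$:*

1. *They are twins.*
2. *$F_o=F'_o$ at every trunk bus $o\ne0$.*
3. *They produce the same voltage phasors on the trunk under every probe.*

Hence phasor data cannot separate twins either, although they may save slots. In a grid without laterals, every admissible load vector is recoverable.

A lateral is visible only through the function (4), which adds up the losses of all its lines. Nevertheless, this sum determines each of its terms.

**Theorem 2.** *Under a1)–a2), any two twins produce the same current magnitude on every line under every probe. On a radial feeder, this conclusion fails for some pair of twins whenever two faults in one lateral have equal admittances.*

Theorem 2 requires no genericity of the loads. It implies that the ambiguity described next cannot hide a thermal overload.

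## IV. What Probing Cannot Determine

Call a lateral block *homogeneous* if all lines in and below it share one angle $\phi$. The line feeding a non-metered leaf is always homogeneous.

**Definition 2 (Reflection).** Reflecting a homogeneous block replaces $\sigma_n$ by $e^{2j\phi}\bar\sigma_n$ at each of its lower buses, and keeps the other coordinates $\{\sigma_n\}_{n\in\mathcal O}$. The reflection is *free* if the top of the block is non-metered. The number of free reflections is denoted by $H$.

**Lemma 3.** *Let $\mathbf s'$ arise from $\mathbf s$ by reflecting some homogeneous blocks, with both vectors admissible. Then $F'_o-F_o$ is the constant $\sigma'_o-\sigma_o$ at every trunk bus $o\neq0$. These constants vanish if all the reflections are free.*

Free reflections therefore create twins. For almost all loads, there are no others.

**Theorem 3.** *Under a1)–a2), the following holds for almost every admissible $\mathbf s$. The $2^H$ vectors obtained from $\mathbf s$ by subsets of the free reflections are distinct, and the twins of $\mathbf s$ are exactly the admissible ones among them.*

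*On a radial feeder whose laterals satisfy a2)(i) and contain $L$ lines in total, every admissible load vector has at most $2^L$ twins.*

Reflections are real-linear, so all $2^H$ vectors are admissible when $\mathbf s$ is light enough.

For example, take a line feeder with one angle $\phi\in(0,\pi/2)$ and generic lengths. Let bus $1$ be probed and followed by $O$ non-metered buses. Then $H=O-1$, so a typical light load vector has exactly $2^{O-1}$ twins. Reflections fix the vectors whose entries all have argument $\phi$. Near such a vector, every twin consumes active and reactive power at every non-metered bus, so sign constraints do not remove the ambiguity.

## V. Setups Passing the Max-Flow Test

Theorems 1 and 2 of [1] require $\mathcal O$ to split into $\lceil T/2\rceil$ sets, each matched to adjacent metered buses. Within one set, a metered bus may be used twice with phasor data, and once otherwise. Call a setup *certified* if this is possible for some $T$.

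In a certified setup, every non-metered bus has a metered neighbor. The only possible metered neighbor of a lower bus of a lateral block is the top of that block. Hence $H=0$, and Theorem 3 with Remark 1 gives a global guarantee.

**Corollary 1.** *In a certified setup satisfying a1)–a2), almost every admissible load vector is recoverable. For almost every choice of $4O+1$ probes, it is the only admissible vector fitting the non-phasor data.*

Recovering all loads is much more demanding, as the next criterion shows. It needs neither a certificate nor generic impedances.

**Theorem 4.** *On a radial feeder, every admissible load vector is recoverable if and only if both conditions hold:*

1. *Every lateral line joins a metered bus to a leaf.*
2. *At each metered bus, the impedances of these lines are linearly independent over $\mathbb R$.*

The test of [1] lets one probing bus serve arbitrarily many non-metered leaves as $T$ grows. For guaranteed recovery, the limit is two, regardless of $T$.

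To illustrate, attach three leaves to a probing bus through impedances proportional to $(1+j,\,2+j,\,3+j)$. In any sufficiently small power unit, the loads

$$(9+11j,\;22+6j,\;29+13j)\quad\text{and}\quad(11+9j,\;18+14j,\;31+7j)$$

are entrywise reflections of each other, and both sum to $60+30j$. They are twins by Lemma 3 and Theorem 1.

The exceptional loads are also hard to recognize. Let $\mathcal S_k$ be the feeder in which the substation feeds one probing bus through impedance $1+j$, and this bus feeds $k$ non-metered leaves through $z_i=(1+j)/(1+2^{-i})$, $i=1,\ldots,k$. It is certified with $T=2\lceil k/2\rceil$ for phasor data, and with $T=2k$ for non-phasor data.

**Theorem 5.** *For even $k$, some load vector on $\mathcal S_k$ has exactly $\binom{k}{k/2}$ twins. Given $k$ and an admissible load vector on $\mathcal S_k$ with rational real and imaginary parts written in binary, deciding whether it has a twin other than itself is NP-complete. Both claims hold with loads that consume active and reactive power at every leaf.*

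Unless P = NP, therefore, no polynomial-time test decides whether a given load vector is recoverable.

## VI. Conclusions

For radial or uniform-R/X grids with generic line lengths, the response to probing determines all line current magnitudes, and determines almost all admissible loads up to $2^H$ reflections. On such grids, the local certificate of [1] extends, with more slots, to unique recovery of almost all loads. In general it does not extend to all loads.

The classification leaves open meshed laterals with mixed R/X ratios, as well as multiphase grids. The positive results assume exact data and give no bound on noise amplification.

## Appendix

***Proof of Lemma 1.*** If $|a|,|b|\ge1/2$, then $|1/a-1/b|\le4|a-b|$. On the set where all moduli are at least $1/2$, the right side of (2) is thus Lipschitz with constant $4\kappa<1$ in the maximum norm. This gives uniqueness. The closed polydisc of radius $2\kappa$ around $(\boldsymbol\alpha,\boldsymbol\beta)$ lies in that set and is mapped into itself, which gives existence. The iterates are holomorphic in the parameters and converge locally uniformly. If $\boldsymbol\beta=\bar{\boldsymbol\alpha}$, then $(\bar{\mathbf w},\bar{\mathbf v})$ is also a solution, so it equals $(\mathbf v,\mathbf w)$. ∎

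***Proof of Lemma 2.*** On a radial feeder, $\mathcal C_m$ is a path, and $Z_{nm}$ is the impedance from $0$ to $n$ along it. The real parts are positive and strictly increasing, so a1) holds.

In a tree lateral, a fault draws current exactly through the lines leading to its buses. For two distinct faults, some line $e$ therefore carries a current $I_e\neq0$ under only one of them. At unit feeding voltage, the admittance of that fault has derivative $-I_e^2$ with respect to $z_e$. The other admittance does not depend on $z_e$. Their difference is a nonconstant analytic function of the lengths, so a2)(i) holds almost everywhere.

Now let all angles equal $\phi$, and let the lengths be algebraically independent, as almost all are. Then a2)(ii) holds. The entries of $e^{-j\phi}\mathbf Z$ are positive, and are rational functions over $\mathbb Q$ of the inverse lengths. It remains to show that $Z_{nm}-Z_{lm}$ is not the zero function for distinct $n,l\in\mathcal C_m$.

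Each of $n,l$ lies on a simple path from $0$ to $m$. Choose such a path through $n$. If it misses $l$, connect $l$ to it while avoiding $n$, using one half of a path through $l$. Extend the result to a spanning tree and set all other inverse lengths to zero. Then $Z_{nm}\ne Z_{lm}$. ∎

***Proof of Theorem 1.*** Claim 3) implies 1) directly. Note that each $Z_{nm}$ with $n\ne0$ and $m$ probing equals $Z_{lm}$ for some $l\in\mathcal C_m$, and so has positive real part.

*From 2) to 3).* Parametrize the state by the currents $i_m$ drawn at the probing buses. That is, use Lemma 1 with $\mathbf K=\mathbf Z$ and $\alpha_n=\bar\beta_n=1-\sum_mZ_{nm}i_m$. The states for $\mathbf s$ and $\mathbf s'$ are real-analytic on the convex set where all $\operatorname{Re}\alpha_n>3/4$.

On the nonempty open subset where all $\operatorname{Re}\alpha_n>5/4$, every $|v_n|$ exceeds one, so the laterals are in the states (3). Keep the trunk voltages of $\mathbf s$ and substitute the lateral states of $\mathbf s'$. By 2), this gives a solution for $\mathbf s'$. By uniqueness, the trunk voltages agree on this subset, and by analyticity they agree on the whole convex set.

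The map $\mathbf i\mapsto\boldsymbol\xi=(v_m\bar i_m)_m$ is a local diffeomorphism at $\mathbf 0$. So 3) holds for small probes, and by analyticity for all probes. The same continuation shows that twins have equal current magnitudes on a lateral line $e$ under all probes if and only if $\ell_e=\ell'_e$ as series.

*From 1) to 2).* Fix a probing bus $m$, set the other probe entries to zero, and write $a_n=Z_{nm}$. Let $-x$ be the current leaving the substation, so that

$$i_m=-x-\sum_k\bar s_k/w_k.$$

The state solves (2) with $K_{nk}=Z_{nk}-a_n$, $\alpha_n=1+a_nx$, and $\beta_n=1+\bar a_ny$, where $y=\bar x$.

Let $\mathcal X$ be the unbounded component of $\{x:|1+a_nx|>3/4\text{ for all }n\}$. At zero probe, $x=x_0$ satisfies $|a_nx_0|<1/4$. Since $\operatorname{Re}a_n>0$, the ray $x_0+[0,\infty)$ lies in $\mathcal X$. The probe $\xi_m=v_m\bar i_m$ is a smooth function of $x$, so small probes sweep out a neighborhood of $x_0$.

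The data determine both $x$ and $i_m/v_m=\bar\xi_m/|v_m|^2$. Twins thus satisfy

$$(i_m-i'_m)v_m=i_m(v_m-v'_m)\tag{5}$$

for $y=\bar x$ and $x$ near $x_0$. Both sides are holomorphic in $(x,y)$, so (5) holds on all of $\mathcal X\times\bar{\mathcal X}$.

Each bus outside $\mathcal C_m\cup\{0\}$ is attached through a single bus $l\in\mathcal C_m$. Define $G_l(u)$ as in (3)–(4), using everything attached through $l$. For large $|x|,|y|$ and $n\in\mathcal C_m$, uniqueness in Lemma 1 gives

$$v_n=\alpha_n-\sum_{l\in\mathcal C_m}K_{nl}\frac{\bar G_l(v_lw_l)}{w_l},\qquad w_n=\beta_n-\sum_{l\in\mathcal C_m}\bar K_{nl}\frac{G_l(v_lw_l)}{v_l}.\tag{6}$$

Suppose that $G_l-G'_l=D_lu^{-q}+O(u^{-q-1})$ for all $l$, with $q\ge0$ and some $D_l\ne0$. Fix a large $y$ and let $x\to+\infty$. Both states obey $v_n=a_nx+O(1)$ and $w_n=\beta_n+O(1/x)$. Put

$$\varepsilon:=\max_n|v_n-v'_n|/x+\max_n|w_n-w'_n|,$$

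with maxima over $\mathcal C_m$. Since $G'_l$ is analytic in $1/u$,

$$G_l(v_lw_l)-G'_l(v'_lw'_l)=D_l(v_lw_l)^{-q}+O(x^{-q-1}+\varepsilon/x),$$

and likewise for the conjugate series. Subtracting the two versions of (6) gives $v_n-v'_n=O(x^{-q}+\varepsilon)$ and $w_n-w'_n=O(x^{-q-1}+\varepsilon/x)$. Hence $\varepsilon=O(x^{-q-1})$, and

$$d_l:=\frac{\bar G_l(v_lw_l)}{w_l}-\frac{\bar G'_l(v'_lw'_l)}{w'_l}=\frac{\bar D_l}{(a_lx)^q\beta_l^{q+1}}+O(x^{-q-1}).$$

Now $i_m-i'_m=-\sum_ld_l$ and $v_m-v'_m=\sum_l(a_m-a_l)d_l$, while $i_m=-x+O(1)$. Substituting into (5) yields $\sum_la_ld_l=O(x^{-q-1})$. Therefore

$$\sum_{l\in\mathcal C_m}\frac{\bar D_l\,a_l^{1-q}}{(1+\bar a_ly)^{q+1}}=0$$

for all large $y$. The poles are distinct by a1), so every $D_l$ vanishes, a contradiction. Thus $G_l=G'_l$ on $\mathcal C_m$, for every $m$.

Finally, take a trunk block whose top is not $0$, and a probing bus $m$ below it. Write (3) for the subgrid in and below this block, and group its terms as in (6). The resulting equations determine the series coefficients successively from the $G_l$. So this subgrid draws the same power series under $\mathbf s$ and $\mathbf s'$. Every trunk bus $o\ne0$ lies in some $\mathcal C_m$, and $G_o-F_o$ is a sum of such series. Hence $F_o=F'_o$. ∎

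***Proof of Theorem 2.*** Theorem 1 covers the trunk lines. Fix a lateral with $F_o=F'_o$. We show that $\ell_e=\ell'_e$.

System (3) is a square rational system over $\mathbb C(u)$ whose Jacobian at the series solution is $\mathbf I+O(1/u)$. The solution is therefore algebraic over $\mathbb C(u)$. Consequently $u$ and all primed and unprimed variables are meromorphic functions on one compact connected Riemann surface $X$, where all algebraic identities among the series persist.

It suffices to show that $\ell_e-\ell'_e$ has no pole on $X$. It is then constant, and the constant is zero because both series vanish at infinity. Fix $P\in X$, and write $f\equiv h$ if $f-h$ has no pole at $P$.

*Case a2)(i).* Index each line by its lower bus $n$, with parent $\pi$. Let $S_n$ and $R_n$ be its sending and receiving powers, and let $u_n=u\hat v_n\hat w_n$. The branch flow equations [13] read

$$\begin{aligned}R_n&=s_n+\sum_{c\text{ child of }n}S_c,&S_n&=R_n+z_n\ell_n,\\u_n\ell_n&=R_n\bar R_n,&u_\pi&=u_n+\bar z_nR_n+z_n\bar R_n+|z_n|^2\ell_n,\end{aligned}\tag{7}$$

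together with the conjugates of the first two.

We claim that for each $n$ there is a fault $\mathcal A\subseteq\mathcal D_n$ such that

$$f\equiv f^{\mathcal A}u_\pi\quad\text{for all }f\in\{u_k,\ell_k,S_k,\bar S_k:k\in\mathcal D_n\}.\tag{8}$$

Here $f^{\mathcal A}$ is the value of $f$ in the unloaded circuit with $\mathcal A$ grounded and unit voltage at $\pi$.

Argue by induction from the leaves. The faults supplied by the children of $n$ unite into a fault $\mathcal B$, which is empty if $n$ is a leaf. Its admittance $Y$ seen from $n$ has $\operatorname{Re}Y\ge0$. Moreover $R_n\equiv\bar Yu_n$ and $\bar R_n\equiv Yu_n$.

- If $u_n$ has no pole, neither do $R_n$, $\bar R_n$, or the variables of the descendants of $n$. Then (7) gives $\ell_n\equiv u_\pi/|z_n|^2$, $S_n\equiv u_\pi/\bar z_n$, and $\bar S_n\equiv u_\pi/z_n$. This is (8) with $\mathcal A=\{n\}$.
- If $u_n$ has a pole, then $\ell_n=R_n\bar R_n/u_n\equiv|Y|^2u_n$. It follows that $S_n\equiv(\bar Y+z_n|Y|^2)u_n$, likewise for $\bar S_n$, and $u_\pi\equiv|1+z_nY|^2u_n$. Since $\operatorname{Re}(1/z_n+Y)>0$, the last factor is nonzero. This gives (8) with $\mathcal A=\mathcal B$.

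Apply the claim to the children of $o$, for both load vectors. We obtain faults $\mathcal A,\mathcal A'$ with $F_o\equiv\bar Y_{\mathcal A}u$ and $F'_o\equiv\bar Y_{\mathcal A'}u$. If $u$ has no pole at $P$, neither do $\ell_e$ and $\ell'_e$. Otherwise, $F_o=F'_o$ forces $Y_{\mathcal A}=Y_{\mathcal A'}$. Then $\mathcal A=\mathcal A'$, and (8) gives $\ell_e\equiv\ell'_e$.

*Case a2)(ii).* By Remark 2, take the lines to be resistors, with conductances $g_e$ and Laplacian $\mathbf L$ on $\mathcal L_o\cup\{o\}$. Then $\hat v_o=\hat w_o=1$ and

$$u\hat v_k(\mathbf L\hat{\mathbf w})_k=-s_k,\qquad u\hat w_k(\mathbf L\hat{\mathbf v})_k=-\bar s_k\qquad(k\in\mathcal L_o).\tag{9}$$

The loss $E:=u\,\hat{\mathbf w}^\top\mathbf L\hat{\mathbf v}$ equals $F_o-F_o(\infty)$, so $E=E'$.

The conductances are algebraically independent, and derivations extend along field extensions in characteristic zero. Hence there is a derivation $\partial$ of $\mathbb C$ with $\partial g_e=1$ that annihilates the other conductances. Expand all functions in a local coordinate at $P$, and let $\partial$ act on coefficients. This is a derivation of formal Laurent series that never increases the order of a pole or lowers that of a zero. So $\partial f/f$ has no pole for any $f\ne0$. The product rule and (9) give

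$$\partial E=E\,\frac{\partial u}{u}+\frac{\ell_e}{g_e^2}-\sum_k\left(s_k\frac{\partial\hat v_k}{\hat v_k}+\bar s_k\frac{\partial\hat w_k}{\hat w_k}\right).\tag{10}$$

The sum has no pole, and the terms involving $E$ are the same for $\mathbf s'$. Thus $\ell_e\equiv\ell'_e$.

*Equal fault admittances.* Suppose $Y_{\mathcal A}=Y_{\mathcal A'}$ for distinct faults in one lateral of a radial feeder. With unit voltage at $o$ and $\mathcal A$ grounded, let $h_n$ be the voltages and $J_a$ the currents to ground. For a small $\zeta>0$, set $s_a=\zeta\bar J_a$ on $\mathcal A$, and all other loads to zero.

For $|v_o|\ge1$, let $\eta$ be the solution near $v_o$ of $\eta\,\overline{(v_o-\eta)}=\zeta$. The lateral state is $v_n=\eta+(v_o-\eta)h_n$. It draws the power $v_o\overline{(v_o-\eta)}\,\bar Y_{\mathcal A}$. The same construction for $\mathcal A'$ therefore gives a twin, whose current flows through a different set of lines. ∎

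***Proof of Lemma 3.*** Feed the lateral with $|v_o|\ge1$, and consider one reflected block with top $t$. By Remark 2, take the lines in and below it to be resistors. At each lower bus $n$, replace $v_n$ by $(v_t/\bar v_t)\bar v_n$, and rotate the rest of $\mathcal D_n$ through the same angle as $n$.

All voltage and current magnitudes are preserved. Power flows inside the block are conjugated, and the other flows are unchanged. The block used to deliver $\sigma_n$ plus a real loss to bus $n$. It now delivers $\bar\sigma_n$ plus the same loss. Its intake changes by the constant $\sum_n(\bar\sigma_n-\sigma_n)$. If $t$ is non-metered, keeping $\sigma_t$ fixed changes $s_t$ by the opposite amount.

Repeating this for each reflected block produces the lateral state of $\mathbf s'$, by uniqueness in Lemma 1. Hence $\ell'_e=\ell_e$, and (4) gives the first claim. Free reflections preserve $\sigma_o$ at every trunk bus, which gives the second. ∎

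***Proof of Theorem 3.*** Let $\mathbf s'$ be a twin of $\mathbf s$. By Theorem 1, $\sigma'_o=\sigma_o$ on the trunk. We first show that, for almost every $\mathbf s$, the lateral coordinates differ only by reflections.

*Case a2)(i).* Write $\delta_n=\sigma'_n-\sigma_n$. Equations (7) imply

$$S_n=\sigma_n+\sum_{k\in\mathcal D_n}z_k\ell_k,\qquad u_\pi\ell_n=S_n\bar S_n.$$

Since $\ell'_k=\ell_k$, we have $S'_n=S_n+\delta_n$ and $u'_n=u_n+c_n$, with constants $c_o=0$ and $c_n=c_\pi-2\operatorname{Re}(\bar z_n\delta_n)$. For real $u$ it follows that

$$c_\pi\ell_n=2\operatorname{Re}(\bar\delta_nS_n)+|\delta_n|^2.\tag{11}$$

Expand $S_n=\sigma_n+\Lambda_n/u+\Gamma_n/u^2+\cdots$, where $\Lambda_n=\sum_{k\in\mathcal D_n}z_k|\sigma_k|^2$. The first two coefficients of (11) give

$$|\sigma'_n|=|\sigma_n|,\qquad2\operatorname{Re}(\bar\delta_n\Lambda_n)=c_\pi|\sigma_n|^2.\tag{12}$$

If $\sigma_n=0$, then $\sigma'_n=0$. Otherwise $\operatorname{Re}\Lambda_n>0$, and (12) places $\sigma'_n$ on both a circle and a line. Working downward from $o$, there are at most two choices per line. This proves the bound $2^L$ for every $\mathbf s$.

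Now suppose $c_\pi=0$. If line $n$ is homogeneous, then $\Lambda_n$ is a real multiple of $z_n$. By (12), $\sigma'_n$ is $\sigma_n$ or its reflection, and $c_n=0$.

If line $n$ is not homogeneous, (11) gives $\operatorname{Re}(\bar\delta_n\Lambda_n)=\operatorname{Re}(\bar\delta_n\Gamma_n)=0$. Then $\delta_n=0$ and $c_n=0$, unless the polynomial $\operatorname{Im}(\bar\Lambda_n\Gamma_n)$ vanishes at $\mathbf s$.

This polynomial is not identically zero. Choose $k\in\mathcal D_n$ with $\arg z_k\ne\arg z_n$, and evaluate at $\sigma_n=1$, $\sigma_k=2$, with all other coordinates zero. Writing $r_i=\operatorname{Re}z_i$, we get

$$\ell_n=\frac1u+\frac{2r_n+8r_k}{u^2}+\cdots,\qquad\ell_k=\frac4u+\frac{8r_n+16r_k}{u^2}+\cdots,$$

and all other $\ell_i$ are $O(u^{-3})$. So $\Lambda_n=z_n+4z_k$ and $\Gamma_n=(2r_n+4r_k)\Lambda_n+4r_kz_n$. Thus $\operatorname{Im}(\bar\Lambda_n\Gamma_n)=16r_k\operatorname{Im}(\bar z_kz_n)\ne0$. Induction from $o$ completes this case.

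*Case a2)(ii).* Take the lines to be resistors, and restrict $\mathbf s$ to $\mathcal L_o$. For almost every $\mathbf s$, the conductances and the entries of $\mathbf t:=(\mathbf s,\bar{\mathbf s})$ are jointly algebraically independent over $\mathbb Q$. Repeat the computation (10) with the exterior derivative on $X$. Since $E=E'$,

$$\sum_k\left(s_k\frac{d\hat v_k}{\hat v_k}+\bar s_k\frac{d\hat w_k}{\hat w_k}\right)=\sum_k\left(s'_k\frac{d\hat v'_k}{\hat v'_k}+\bar s'_k\frac{d\hat w'_k}{\hat w'_k}\right).$$

Let $\boldsymbol\nu_P$ be the integer vector of orders of $(\hat{\mathbf v},\hat{\mathbf w})$ at $P$. Taking residues gives $\boldsymbol\nu_P^\top\mathbf t=(\boldsymbol\nu'_P)^\top\mathbf t'$ for all $P\in X$.

The vectors $\boldsymbol\nu_P$ span $\mathbb Q^{2|\mathcal L_o|}$. Otherwise, some monomial $\prod_k\hat v_k^{a_k}\hat w_k^{b_k}$ with integer exponents, not all zero, would have no zeros or poles and would be constant. Its $1/u$ coefficient would give $\mathbf a^\top\mathbf K\bar{\mathbf s}+\mathbf b^\top\mathbf K\mathbf s=0$. This contradicts independence, because the matrix $\mathbf K$ of (3) is the inverse of the grounded Laplacian.

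Thus $\mathbf t$ is a rational matrix times $\mathbf t'$. That matrix is invertible, since the entries of $\mathbf t$ are linearly independent over $\mathbb Q$. Hence $\mathbf s'=\Phi(\mathbf s):=\mathbf A\mathbf s+\mathbf B\bar{\mathbf s}$ for rational matrices $\mathbf A,\mathbf B$.

By (3)–(4), each coefficient of $E$ is a polynomial over $\mathbb Q$ in $(\mathbf K,\mathbf s,\bar{\mathbf s})$. By independence, the coefficients for $\mathbf s$ and $\Phi(\mathbf s)$ agree identically, that is, for all loads and all positive conductances.

Let $\mathcal U\subseteq\mathcal L_o$ be nonempty and connected, with connected complement in the lateral. The lines leaving such a set form a *bond*. Let their conductances sum to one, and send all other conductances to infinity. Then $\mathbf K\to\mathbf 1_{\mathcal U}\mathbf 1_{\mathcal U}^\top$. With $\tau_{\mathcal U}=\sum_{k\in\mathcal U}s_k$, the first two coefficients of $E$ tend to $|\tau_{\mathcal U}|^2$ and $2|\tau_{\mathcal U}|^2\operatorname{Re}\tau_{\mathcal U}$. So the linear map $\Phi$ preserves $\operatorname{Re}\tau_{\mathcal U}$ and multiplies $\operatorname{Im}\tau_{\mathcal U}$ by a fixed sign.

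Fix a spanning tree of the lateral, and let $\mathcal U_e$ be the set that tree line $e$ cuts off from $o$. The sums $\tau_{\mathcal U_e}$ are linear coordinates, each with its own sign. For any $\mathcal U\subseteq\mathcal L_o$,

$$\tau_{\mathcal U}=\sum_e\pm\,\tau_{\mathcal U_e},\tag{13}$$

summed over the tree lines leaving $\mathcal U$. Hence all tree lines in one bond have the same sign. Any two lines of a block lie in a common bond [14, Sec. 3.1], so the sign is constant on each block. If $n$ is a lower bus of a block, all lines leaving $\mathcal D_n$ lie in that block. By (13), the $\sigma_n$ of that block are either all fixed or all conjugated.

*Conclusion.* Reflecting a nonempty set of blocks with the same metered top $o$ changes $\sigma_o$ by a nonzero real-linear function of $\mathbf s$. For almost every $\mathbf s$, this contradicts $\sigma'_o=\sigma_o$. Only free reflections remain, and their admissible images are twins by Lemma 3 and Theorem 1. They act nontrivially on disjoint sets of coordinates, so the $2^H$ images are distinct almost everywhere. ∎

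***Proof of Theorem 4.*** If 1) fails, some non-metered leaf has a non-metered parent. Its reflection is free, and creates distinct twins for some light loads.

Suppose 1) holds. Write the loads on the leaves of a metered bus $o$ as $s_i=z_i(a_i+jb_i)$ with real $a_i,b_i$. Reflecting a set $\mathcal I$ of these leaves preserves $\|\mathbf s\|_1$ and changes $\sigma_o$ by $-2j\sum_{i\in\mathcal I}z_ib_i$. If 2) fails, choose small loads with $\mathbf b\ne\mathbf 0$ and $\sum_iz_ib_i=0$. Reflecting all these leaves gives a distinct twin.

If both conditions hold, each lateral has at most two lines, with different impedances, so a2)(i) holds. By (12) with $c_\pi=0$, which is valid for every $\mathbf s$, a twin reflects some set $\mathcal I$ of the leaves at $o$. It also satisfies $\sum_{i\in\mathcal I}z_ib_i=0$, so $b_i=0$ on $\mathcal I$ and the leaf loads are unchanged. The trunk loads are unchanged because $\sigma'_o=\sigma_o$ on the trunk. ∎

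***Proof of Theorem 5.*** The numbers $1+2^{-i}$ have distinct subset sums, so $\mathcal S_k$ satisfies a2)(i). By (12), Lemma 3, and Theorem 1, the twins of any admissible vector are exactly the leaf reflections that preserve the total load. The reflected set can be checked in polynomial time, so the problem is in NP.

Given nonzero integers $b_1,\ldots,b_k$, put $C=2\max_i|b_i|$ and

$$s_i=\epsilon(1+j)(C+jb_i),\qquad\epsilon=\frac1{100\,kC}.$$

This vector is admissible because $\rho<3$ and $\|\mathbf s\|_1<1/50$. Reflecting leaf $i$ changes the sign of $b_i$, and both real and imaginary parts stay positive. The twins therefore correspond bijectively to the sets $\mathcal I$ with $\sum_{i\in\mathcal I}b_i=0$.

If half of the $b_i$ equal $1$ and half equal $-1$, there are $\sum_r\binom{k/2}{r}^2=\binom{k}{k/2}$ such sets. If instead $b_1,\ldots,b_{k-1}$ are positive and $b_k=-B<0$, a nonempty such set exists exactly when some subset of $b_1,\ldots,b_{k-1}$ sums to $B$. This is the NP-complete SUBSET SUM problem [15]. ∎
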